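# Rates of convergence for last passage times of convex minimum contrast estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_\epsilon$ be the last sample size at which the minimiser of a convex $U$-functional misses its target by more than $\epsilon$. We obtain rates of convergence for the distribution and the mean of $\epsilon^2\tau_\epsilon$, for vector parameters and non-smooth criteria. If the score has $p>2$ moments, the problem is non-degenerate, and the mean score is linear up to a higher power, the rates are powers of $\epsilon$. For bounded scores and a quadratic remainder, the rate is $\epsilon\log(1/\epsilon)$. A second order expansion in a bivariate example shows that this rate, including the logarithm, cannot be improved.

*Mathematics subject classification*: primary 62F12; secondary 60F17, 62E20, 62L12.

*Keywords and phrases*: minimum contrast estimators, last passage time, Berry–Esseen bound, $U$-statistics, reverse martingale.

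## 1. Introduction

Let $X_1,X_2,\ldots$ be independent and identically distributed. Consider a measurable criterion $q(\theta,x_1,\ldots,x_m)$ that is convex in $\theta\in\mathbb R^d$ and symmetric in its other arguments. The minimiser $\theta_0$ of $Q(\theta)=Eq(\theta,X_1,\ldots,X_m)$ is estimated by a measurable minimiser $\theta_n$ of
$$Q_n(\theta)=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}q(\theta,X_{i_1},\ldots,X_{i_m}).$$
Regression quantiles, $U$-quantiles, the $L_1$ median and the Oja median all have this form. For a norm $\|\cdot\|$, the last passage time is
$$\tau_\epsilon=\sup\{n\ge m:\|\theta_n-\theta_0\|>\epsilon\}.$$
Here $\sup\emptyset=0$, and an index at which no minimiser exists counts as a miss.

The first order theory of $\theta_n$ is due to Haberman [8], Niemiro [16] and Bose [2]; see also Brunel [4]. Last passage times were studied by Kao [12] for means and by Stute [19] for smooth location estimators. Hjort and Fenstad [9] treated asymptotically linear vector estimators, and Grønneberg and Hjort [7] treated Hadamard differentiable functionals. In the present setting, Bose and Chatterjee [3] proved that $\epsilon^2\tau_\epsilon$ converges in distribution and that its mean converges. Ferger [5] gave related tail inequalities.

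We ask how fast these limits are approached. The answer gives the coverage error of sequential confidence sets of fixed size. Nagaev [15] and Keener [13] obtained rates and corrections for boundary crossings of real random walks. Hjort and Fenstad [10] obtained second order results for the number of misses of estimators based on averages. We know of no such result for last passage times of non-smooth vector estimators.

The method of [3] is to replace $\theta_n$ by its linear approximation. For estimators of quantile type, the standardised Bahadur remainder is of order $n^{-1/4}$. Since the relevant $n$ are near $\epsilon^{-2}$, this replacement already makes an error of order $\epsilon^{1/2}$. Portnoy [18] overcame the corresponding obstacle for regression quantiles at a single sample size, but a last passage time involves all sample sizes together.

Theorem 2.1 and Corollary 2.1 give polynomial rates in both parts of the theorem of [3], under fewer assumptions. For bounded scores whose mean is linear up to a quadratic remainder, the rate is $\epsilon\log(1/\epsilon)$. Theorem 2.2 shows that it is attained, so the usual Berry–Esseen order $n^{-1/2}\asymp\epsilon$ is false in this class.

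In the proof we let $n$ decrease from infinity. Then $U$-statistics are martingales (Berk [1]), and $\tau_\epsilon$ becomes a first exit time from a domain with a rough random boundary. We test against a solution of the heat equation, a classical device used for instance in [13]. We correct this solution by a first variation in the manner of Hadamard's formula. The estimator is linearised afresh in successive stages, modelled on the walk on spheres of Muller [14]. The results are stated in Section 2 and proved in Section 3.

## 2. Results

Let $g(\theta)=g(\theta,X_1,\ldots,X_m)$ be a jointly measurable, symmetric subgradient of $q$, for example the one of least norm. Put $G(\theta)=Eg(\theta)$, and write $|\cdot|$ for the Euclidean norm. We assume the following, with $2<p\le\infty$ and $0<\beta\le1$.

(I) $q$ is convex in $\theta$, and $Q$ is finite near $\theta_0$.

(II) $g(\theta)\in L^p$ for each $\theta$ in a neighbourhood of $\theta_0$.

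(III) $G(\theta)=H(\theta-\theta_0)+O(|\theta-\theta_0|^{1+\beta})$ near $\theta_0$, with $H$ symmetric and positive definite.

(IV) $V=\operatorname{Var}(E[g(\theta_0)\mid X_1])$ is positive definite.

The assumptions of [3, Theorem 2.2] imply these for some $p$ and $\beta$. The $L^2$ modulus of continuity of $g$ assumed there is not needed.

Let $W$ be standard Brownian motion in $\mathbb R^d$, and set
$$\Sigma=m(H^{-1}VH^{-1})^{1/2},\qquad L(y)=P\Big[\sup_{t\le1}\|\Sigma W_t\|^2\le y\Big],\qquad \mu=\int_0^\infty y\,dL(y).$$
The limit printed in [3] omits $H^{-1}$. This factor is needed, since multiplying $q$ by a positive constant leaves $\tau_\epsilon$ unchanged. Our rate is
$$\delta=\epsilon^\beta+\epsilon^{(p-2)/(p+1)}\log(1/\epsilon),$$
where $(p-2)/(p+1)$ is read as $1$ if $p=\infty$.

**THEOREM 2.1.** *Assume* (I)–(IV). *There is a constant $C$ such that, for all small $\epsilon$:*

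(i) $\sup_{y\ge0}|P[\epsilon^2\tau_\epsilon\le y]-L(y)|\le C\delta$;

(ii) *if $p=\infty$, then $|P[\epsilon^2\tau_\epsilon\le y]-L(y)|\le C\delta(1+y)^{-2}$ for all $y\ge0$.*

**COROLLARY 2.1.** *Under* (I)–(IV), *$E(\epsilon^2\tau_\epsilon)=\mu+O(\delta^{1-2/p})$. In particular, if $p=\infty$ and $\beta=1$, then*
$$E\tau_\epsilon=\mu\epsilon^{-2}+O(\epsilon^{-1}\log(1/\epsilon)).$$

The case $p=\infty$, $\beta=1$ includes regression quantiles with bounded, non-collinear random covariates and positive, uniformly Lipschitz conditional densities. It also includes non-degenerate $U$-quantiles with a positive Lipschitz density.

The next result shows that the rate is exact in this case. Below, $I_0$ and $I_1$ are modified Bessel functions.

**THEOREM 2.2.** *Let $d=2$ and $m=1$, with the Euclidean norm. Let $X=(\xi,Y)$, where $\xi$ and $Y$ are independent and uniform on $\{-1,1\}^2$ and $[-1,1]$ respectively. For $\theta=(s_1,s_2)$ let*
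$$q(\theta,X)=\tfrac12s_1^2+\tfrac14s_2^2-\xi\cdot\theta+(s_2-Y)^+-s_2\mathbf 1(Y\le0).$$
*Then* (I)–(IV) *hold with $p=\infty$ and $\beta=1$. Moreover $\mu=\int_0^\infty k\,I_0(k)^{-1}dk$, and as $\epsilon\to0$,*
$$E\tau_\epsilon=\frac{\mu}{\epsilon^2}+\Big(\frac{\mu}{6\pi^2}+o(1)\Big)\frac{\log(1/\epsilon)}{\epsilon}.$$
*Also, $\sup_y|P[\epsilon^2\tau_\epsilon\le y]-L(y)|\ge c\,\epsilon\log(1/\epsilon)$ for some $c>0$ and all small $\epsilon$.*

**REMARK.** The term $\epsilon^\beta$ is also needed. For $\beta<1$ and a random sign $X$, take $q=\theta^2/2+|\theta|^{2+\beta}/(2+\beta)-X\theta$. Then $\tau_\epsilon$ is the last passage time of the sample mean at level $\epsilon(1+\epsilon^\beta)$. Theorem 2.1, applied to the mean, shows that the error is of exact order $\epsilon^\beta$. We do not claim that the exponents involving a finite $p$ are optimal.

## 3. Proofs

Throughout, $\theta_0=0$, $\epsilon$ is small and $\ell=\log(1/\epsilon)$. After a linear change of parameter we may assume that $\Sigma=I$. Let $K$ be the closed unit ball of the resulting norm.

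We may also assume that $\theta_n$ is symmetric in the sample. Indeed, among its values on the $n!$ rearrangements of the sample, choose one of largest and one of smallest norm, breaking ties lexicographically. The two resulting last passage times enclose $\tau_\epsilon$.

Put
$$x_n=\theta_n/\epsilon,\qquad t_n=1/(\epsilon^2n),\qquad \hat\sigma=1/(\epsilon^2\tau_\epsilon).$$
If $\sigma_K$ is the exit time of $W$ from $K$, then $L(y)=P[\sigma_K\ge1/y]$. We must therefore compare $\hat\sigma$ with $\sigma_K$.

Let $\mathcal F_n$ be the completed $\sigma$-field of events invariant under permutations of $X_1,\ldots,X_n$, and let $E_n=E[\,\cdot\mid\mathcal F_n]$. Martingales and stopping times refer to decreasing $n$, starting from $n=\infty$. For any sequence we write $\Delta y_n=y_{n-1}-y_n$.

For a symmetric kernel $h$, let $U_nh$ be its $U$-statistic. Let $U_{n,i}h$ be the average of those terms that involve $X_i$. Then
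$$\Delta U_nh=\frac m{n-m}(U_nh-U_{n,n}h).\tag{3.1}$$
Under $E_n$ we may replace $U_{n,n}$ by $U_{n,i}$ with $i$ uniform on $\{1,\ldots,n\}$, simultaneously for all kernels. Thus $E_n\Delta U_nh=0$, even if $h$ depends on an $\mathcal F_n$-measurable parameter.

We use two standard bounds. First, Hoeffding [11] represents a $U$-statistic as an average of sample means. With the Marcinkiewicz–Zygmund and Doob inequalities this gives
$$E\sup_{n\ge N}|U_nh-Eh|^s\le CN^{-\min(s-1,s/2)}E|h|^s\qquad(s>1).\tag{3.2}$$
For bounded $h$, his exponential bound and Doob's inequality show that the supremum exceeds $x$ with probability at most $2e^{-cNx^2}$.

Second, consider a martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$. By Freedman [6], it reaches $x>0$ with probability at most $\exp\{-x^2/(2v+2ax)\}$.

Fix a centred cube $\mathcal C\supset3K$ with integer vertices. For $x\in\mathcal C$ define the martingale
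$$Z_n(x)=-\epsilon^{-1}H^{-1}\{U_ng(\epsilon x)-G(\epsilon x)\},\qquad Z_\infty=0.$$
By (III),
$$\epsilon^{-1}U_ng(\epsilon x)=H(x-Z_n(x))+O(\epsilon^\beta).\tag{3.3}$$
As in [16], we locate minimisers by the *sphere criterion*. If a convex function has a subgradient pointing strictly outwards at each point of a sphere, then it has minimisers, and they all lie in the enclosed ball.

**LEMMA 3.1.** *Let $e_1,\ldots,e_d$ be the coordinate vectors, and let*
$$h_{a,s}=2\sqrt d\,\sum_j e_j\cdot\{g(a+2\sqrt d\,se_j)-g(a-2\sqrt d\,se_j)\}.$$
*Then $|g(x)-g(a)|\le h_{a,s}$ whenever $|x-a|\le s$. There is a kernel $\Gamma\in L^p$, constant if $p=\infty$, that dominates $|g(\theta)|$ for all $\theta$ near $0$. For bounded $a$ and $s$,*
$$h_{\epsilon a,\epsilon s}\le C\Gamma,\qquad Eh_{\epsilon a,\epsilon s}\le C\epsilon(s+\epsilon^\beta).$$
*Finally, for every finite $p'\in(2,p]$,*
$$P[\epsilon^2\tau_\epsilon\ge y]\le Cy^{-p'/2}\qquad(y\ge1).\tag{3.4}$$

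**PROOF.** The function $q(x)-q(a)-g(a)\cdot(x-a)$ is convex and nonnegative. The sum of its values at the points $a\pm2\sqrt d\,se_j$ is at most $sh_{a,s}$. Their convex hull contains the ball of radius $2s$ about $a$, so the function is at most $sh_{a,s}$ on that ball. Its subgradients on the ball of radius $s$ are therefore bounded by $h_{a,s}$. Take $\Gamma=|g(0)|+h_{0,s_0}$ with $s_0$ small, or its essential supremum if $p=\infty$. The bound on the mean follows from (III).

By (3.3) and the sphere criterion, $x_n\in K$ if $\sup_{\mathcal C}|Z_n|$ is below a small constant. Apply the first part of the lemma on a net of small fixed mesh. It follows that $x_n\notin K$ forces one of boundedly many centred $U$-statistics, with kernels dominated by $C\Gamma$, to exceed $c\epsilon$ in modulus. Now (3.2) gives (3.4). □

Let $2\le S\le C_0\ell+2$, with $C_0$ a large constant. All estimates will be uniform in $S$. Put
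$$N=\lfloor1/(\epsilon^2S)\rfloor,\qquad b=\epsilon^{-3/(p+1)},\qquad b_n=b\max(1,\epsilon\sqrt n),\qquad \eta_n=b_n/(\epsilon n),$$
$$\eta=\epsilon bS,\qquad \kappa=\eta\sqrt\ell,\qquad \rho=\epsilon^\beta+\eta\ell\le S\delta .$$
For $n\ge N$ we have $\eta_n\le C\eta$ and $\Delta t_n\le C\eta^2$. Also $\sum_{n\ge N}\eta_n/n\le C\eta$. Let $\alpha=\epsilon b$ if $p<\infty$, and $\alpha=\epsilon^{10}$ if $p=\infty$.

Let $\operatorname{osc}_n(x,s)$ be the supremum of $|Z_n(y)-Z_n(z)|$ over $y,z\in\mathcal C$ within distance $s$ of $x$. We measure roughness at scale $s$ by
$$A_n(x,s)=\sup_{s'\ge s}(s/s')^{3/4}\operatorname{osc}_n(x,s'),\qquad \Lambda_n(x,s)=A_n(x,s)^2/s .$$
The next lemma bounds the sum of $\Lambda_n$ over all scales. Bounding each scale separately would cost a second logarithm.

**LEMMA 3.2.** *The indices $n\ge N$ can be classified as good or bad, with $\{n\text{ is good}\}\in\mathcal F_n$, so that the following holds. Almost surely only finitely many indices are bad, and with probability at least $1-C\alpha$ none is. If $n$ is good, then for all $x,y\in\mathcal C$,*
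$$|\Delta Z_n(x)|\le C\eta_n,\qquad E_n|\Delta Z_n(x)-\Delta Z_n(y)|\le C(|x-y|+\rho)/n,\tag{3.5}$$
$$\big|E_n[\Delta Z_n(x)\Delta Z_n(x)^T]-I\Delta t_n\big|+E_n\Big[\sup_z|\Delta Z_n(z)|\sup_{z,z'}|\Delta Z_n(z)-\Delta Z_n(z')|\Big]\le C\kappa\Delta t_n,\tag{3.6}$$
$$\sum_{s\in2^{\mathbb Z},\ s\ge\rho}\Lambda_n(x,s)\le C\rho.\tag{3.7}$$
*Inequality* (3.7) *then also holds at $n-1$.*

**PROOF.** Call $n$ good if it satisfies the conditions (a)–(d) below, in which $\lambda$ is a large constant.

(a) *We require $\max_{i\le n}U_{n,i}\Gamma\le\|\Gamma\|_pb_n$.* This is automatic if $p=\infty$. Otherwise, Doob's inequality conditionally on $X_i$ gives $\|\sup_nU_{n,i}\Gamma\|_p\le C$. So (a) fails at some index with probability at most
$$C\sum_ib_i^{-p}\le C\epsilon^{-2}b^{-p}=C\epsilon b.$$
By (3.1), condition (a) gives the first part of (3.5).

(b) Let $h^*=h_{0,\epsilon\operatorname{diam}\mathcal C}$. Let $(h,h')$ be either a pair of coordinates of $g(0)$ or the pair $(\Gamma,h^*)$. Write $h_1=E[h\mid X_1]$. *We require $U_nh$, $U_nh'$ and $n^{-1}\sum_iU_{n,i}h\,U_{n,i}h'$ to be within $\lambda\kappa$ of $Eh$, $Eh'$ and $Eh_1h_1'$ respectively.*

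The last statistic is a convex combination of $U$-statistics of orders $m,\ldots,2m-1$, with kernels bounded in $L^{p/2}$. The one of order $2m-1$ has weight $1-O(1/n)$ and mean $Eh_1h_1'$. For finite $p$, (3.2) bounds the failure probability by
$$C\epsilon^{\min(p-2,p/2)}(\epsilon b)^{-p/2}\le C\epsilon b.$$
For $p=\infty$ use the exponential bound and $N\kappa^2\ge c\ell$. Moreover,
$$E\Gamma_1h_1^*\le bEh^*+CE[\Gamma_1^2;\Gamma_1>b]\le C\epsilon b$$
for finite $p$, and the same final bound is immediate for $p=\infty$. Since $|g(\epsilon x)-g(0)|\le h^*$ on $\mathcal C$ and $\Sigma=I$, (3.1) now gives (3.6).

(c) *We require $U_nh_{\epsilon a,\epsilon\rho\sqrt d}\le\lambda\epsilon\rho$ for all $a\in\mathcal C\cap\rho\mathbb Z^d$.* The nonnegative martingale $M_n=\epsilon^{-1}U_nh_{\epsilon a,\epsilon\rho\sqrt d}$ starts below $C\rho$. Under (a), $|\Delta M_n|\le C\eta$ and $E_n|\Delta M_n|^2\le CM_n\eta_n/n$. Stop it when (a) fails or it exceeds $\lambda\rho$. By Freedman's inequality, it exceeds $\lambda\rho$ by then with probability at most $e^{-c\lambda\rho/\eta}\le\epsilon^{c\lambda}$.

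There are $O(\epsilon^{-d})$ points $a$, so a large $\lambda$ makes the total probability $O(\alpha)$. By the triangle inequality along the grid, (c) implies
$$U_n|g(\epsilon x)-g(\epsilon y)|\le C\epsilon(|x-y|+\rho).$$
This gives the rest of (3.5), and also $|Z_n(x)-Z_n(y)|\le C(|x-y|+\rho)$.

(d) Choose $j_*$ with $\rho\le2^{-j_*}<2\rho$. A *string* is a family of pairs $(y_j,y_j')$ in $\mathcal C$, indexed by a subset of $\{0,\ldots,j_*\}$, with $|y_j-y_j'|\le C2^{-j}$. For a fixed string consider the vector martingale
$$M_n=\big(2^{j/2}\{Z_n(y_j)-Z_n(y'_j)\}\big)_j.$$
Under (3.5), $|\Delta M_n|^2\le C\eta^2/\rho$, and its blocks satisfy
$$E_n|\Delta M_n^j||\Delta M_n^k|\le C2^{-|j-k|/2}\eta_n/n.$$
Its conditional covariance thus has norm at most $C\eta_n/n$ and trace at most $C\ell\eta_n/n$.

Stop when (a) or (c) fails or $|M_n|>\lambda_1\sqrt\rho$, where $\lambda_1\ge1$. The compensator of $|M_n|^2$ is at most $C\ell\eta\le C\rho$. Its martingale part has increments at most $C\lambda_1\eta$ and total conditional variance at most $C\lambda_1^2\rho\eta$. For all large $\lambda_1$, Freedman's inequality shows that the level $\lambda_1\sqrt\rho$ is exceeded with probability at most $\epsilon^{c\lambda_1}$.

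Let $[z]_j$ denote $z$ rounded down to $2^{-j}\mathbb Z^d$. Take any $x\in\mathcal C$ and any $z_j\in\mathcal C$ with $|z_j-x|\le2^{-j}$, for $0\le j\le j_*$. They define a string of depth $0$, with pairs $([z_j]_j,[x]_j)$. For each $l\ge1$ they define a string of depth $l$, whose pair of index $j+l\le j_*$ is $([z_j]_{j+l},[z_j]_{j+l-1})$.

There are at most $\epsilon^{-C(l+1)}$ strings of depth $l$. To see this, choose $[x]_{j_*}$ first; then $C2^{dl}$ choices remain for each $j$. *We require $|M_n|\le\lambda'(l+1)\sqrt\rho$ for every $l$ and every string of depth $l$.* For a large constant $\lambda'$, this adds $O(\alpha)$ to the failure probability.

Telescoping and Minkowski's inequality now give
$$\Big(\sum_j2^j|Z_n(z_j)-Z_n([x]_j)|^2\Big)^{1/2}\le\sum_l2^{-l/2}\lambda'(l+1)\sqrt\rho+C\rho2^{j_*/2}\le C\sqrt\rho.$$
The term $C\rho2^{j_*/2}$ accounts, by (c), for replacing $z_j$ with $[z_j]_{j_*}$. Hence $\sum\operatorname{osc}_n(x,s)^2/s\le C\rho$, where the sum is over dyadic $s\in[\rho,1]$. The scales $s>1$ may be included, since the oscillation on all of $\mathcal C$ is then at most $C\sqrt\rho$. Finally,
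$$\Lambda_n(x,s)\le C\sum_{j\ge0}2^{-j/2}\,\frac{\operatorname{osc}_n(x,2^js)^2}{2^js},$$
which proves (3.7). It persists at $n-1$ because $A_{n-1}\le A_n+C\eta$.

Condition (a) holds for all large $n$ by the Borel–Cantelli lemma. Conditions (b)–(d) do so by the strong law for $U$-statistics. □

We next divide time into stages. Let $R$ be a large constant, and put
$$D=\{x:\operatorname{dist}(x,K)<R\rho\},\qquad r(x)=\operatorname{dist}(x,D^c).$$
The function $r$ is concave on $D$, and $r(x)\ge R\rho$ exactly when $x\in K$. Until $R$ is fixed below, constants do not depend on it.

Let $\nu$ be the largest $n\ge N$ such that $n$ is bad, or $x_n\notin K$, or $n=N$. For $n\ge\nu$, (3.7) gives
$$|Z_n(x)-Z_n(y)|\le C\sqrt{\rho(|x-y|+\rho)}.\tag{3.8}$$
Suppose also that $r(a)\ge R\rho/2$ and $|Z_n(a)-a|\le r(a)/4$. Then (3.3), (3.8) and the sphere criterion, with centre $Z_n(a)$, give
$$|x_n-Z_n(a)|\le C\sqrt{\rho r(a)}.\tag{3.9}$$

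Start with $n_0=\infty$, $t_\infty=0$ and $a_0=0$, and write $r_k=r(a_k)$. If $n_k>\nu$, let $n_{k+1}$ be the largest $n<n_k$ such that
$$|Z_n(a_k)-a_k|\ge r_k/8,\quad\text{or}\quad t_n-t_{n_k}\ge r_k^2,\quad\text{or}\quad n=\nu.$$
Put $a_{k+1}=Z_{n_{k+1}}(a_k)$. Define $J$ by $n_J=\nu$, and let $v_k=Z_{n_k}(a_k)-a_k$. Thus $v_0=0$, and $v_k=Z_{n_k}(a_k)-Z_{n_k}(a_{k-1})$ for $k\ge1$.

For large $R$, all $k<J$ and $n_{k+1}\le n\le n_k$, we have
$$r_k\ge R\rho/2,\qquad |v_k|\le C\sqrt{\rho r_k}\le r_k/16,\qquad |Z_n(a_k)-a_k|\le r_k/4,\qquad t_n-t_{n_k}\le2r_k^2.\tag{3.10}$$
This follows by induction. The first two bounds imply the last two, by the bounds on the jumps, and so $r_{k+1}/r_k\in[3/4,5/4]$. If $k+1<J$, then $x_{n_{k+1}}\in K$, so (3.9) gives $R\rho\le r_{k+1}+C\sqrt{\rho r_k}\le2r_{k+1}$. The bound on $v_{k+1}$ comes from (3.8).

**LEMMA 3.3.** *For large $R$, on $\{k<J\}$,*
$$E[r_{k+1}^{1/2}\mathbf 1(k+1<J)\mid\mathcal F_{n_k}]\le(1-c)r_k^{1/2}.$$
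*Consequently $E[\sum_{k\le j<J}r_j^{1/2}\mid\mathcal F_{n_k}]\le Cr_k^{1/2}$, and*
$$EJ\le C\ell,\qquad \sum_k\{Er_k\mathbf 1(k<J)\}^{1/2}\le C,\qquad E\sum_{k<J}r_k^{-1/2}\le C(R\rho)^{-1/2}.\tag{3.11}$$

**PROOF.** Condition on $\mathcal F_{n_k}$. A supporting hyperplane of $D$ nearest to $a_k$ gives $r_{k+1}\le r_k(1+w)$, where $w=e\cdot(a_{k+1}-a_k)/r_k$ for a unit vector $e$. Write $a_{k+1}-a_k=v_k+M$, where $M$ is a stopped martingale increment.

By (3.6), both $E(e\cdot M)^2$ and $E|M|^2$ are comparable to $E(t_{n_{k+1}}-t_{n_k})$. On $\{k+1<J\}$, either $|M|\ge r_k/16$ or the stage lasts at least $r_k^2$. Hence
$$|Ew|\le CR^{-1/2},\qquad Ew^2\ge cP[k+1<J]-CR^{-1/2}.$$
Use $\sqrt{1+w}\le1+w/2-cw^2$ for $|w|\le1/4$, and $r_{k+1}\ge3r_k/4$. This gives
$$E\big[(r_{k+1}/r_k)^{1/2}\mathbf 1(k+1<J)\big]\le1+CR^{-1/2}-cP[k+1<J]-\tfrac12P[k+1=J],$$
which proves the first assertion.

Iteration gives the conditional sum and the first two bounds in (3.11). Apply the conditional sum at the first visit of $r_k$ to a given dyadic interval. It shows that the expected number of visits to that interval is at most $C$, and the last bound follows. □

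Fix such an $R$. Take $\delta\le T\le C_0\ell$ and $S=T+2$. Define
$$\omega(t,s)=\big\{(|T-t|+\delta+s^2)(1+|T-t|+\delta+s^2)\big\}^{-1/2},$$
and put $\omega(t)=\omega(t,0)$, $\omega_k=\omega(t_{n_k},r_k)$ and $\vartheta=\min(T^2,1/T)$.

**LEMMA 3.4.** *For every $\mathcal A\in\mathcal F_{n_1}$,*
$$E\Big[\mathbf 1_{\mathcal A}\sum_{1\le k<J}\omega_k\{\Lambda_{n_k}(a_k,r_k)+\eta+\kappa r_k\}\Big]\le C\rho\,E[\mathbf 1_{\mathcal A}\,\omega(t_\nu)].$$

**PROOF.** Condition on $\mathcal F_{n_k}$, with $1\le k<J$. Choose $s'\ge r_k$, and points $y,z$ within $s'$ of $a_k$, that attain at least half of the supremum defining $A_{n_k}(a_k,r_k)$. By (3.5), the change in $Z_n(y)-Z_n(z)$ between $n_k$ and $\nu$ has second moment at most $C\eta s'$.

By Markov's inequality and Lemma 3.3, there is an event $\mathcal B_k$ of conditional probability at least $1/2$ on which
$$\Lambda_{n_k}(a_k,r_k)\le C\Lambda_\nu(a_k,r_k)+C\eta,\qquad \sum_{k\le j<J}r_j^{1/2}\le Cr_k^{1/2}.$$
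We may therefore insert $\mathbf 1_{\mathcal B_k}$ in the $k$th term at the cost of a factor $2$.

On $\mathcal B_k$, (3.10) gives $|a_J-a_k|\le Cr_k$ and $t_\nu-t_{n_k}\le Cr_k^2$. Hence $\omega_k\le C\omega(t_\nu)$. Also $\Lambda_\nu(a_k,r_k)\le C\Lambda_\nu(a_J,s)$ for the dyadic $s\in[r_k,2r_k)$.

For each $s$, at most $C$ indices $k$ have this value of $s$ and satisfy $\mathcal B_k$. This follows from the bound on $\sum r_j^{1/2}$ at the first such index. The sum with the indicators inserted is thus at most
$$C\omega(t_\nu)\sum_{s\in2^{\mathbb Z},\ \rho\le s\le C}\{\Lambda_\nu(a_J,s)+\eta+\kappa s\}\le C\rho\,\omega(t_\nu).\qquad\square$$

Let $f$ be smooth and nonincreasing, equal to $1$ up to $T-\delta$ and to $0$ from $T+\delta$ onwards, with $|f'|\le2/\delta$. Let $\sigma$ be the exit time of $W$ from $D$, and put $u(t,x)=E_xf(t+\sigma)$. This function is *caloric*, meaning that $\partial_tu+\frac12\operatorname{tr}\nabla^2u=0$.

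We show below that $\nabla u$ is bounded. Thus $\nabla u(t+s,W_s)$, $s<\sigma$, is a bounded local martingale and has a limit at $\sigma$. For bounded Borel $\psi:\partial D\to\mathbb R^d$ define
$$\mathcal H\psi(t,x)=E_x\Big[\psi(W_\sigma)\cdot\lim_{s\uparrow\sigma}\nabla u(t+s,W_s)\Big].$$
This is caloric by the strong Markov property. For a constant vector $v$ we have $\mathcal Hv=v\cdot\nabla u$. Both $u$ and $\mathcal H\psi$ vanish for $t\ge T+\delta$.

**LEMMA 3.5.** *We have $|\nabla u(t,x)|\le C\omega(t)$ and $|u(t,x)-f(t)|\le C\omega(t)r(x)$.*

*Let $a\in D$ and $r=r(a)$, and suppose that $|\psi(z)|\le A(|z-a|/r)^{3/4}$ on $\partial D$. If $|x-a|\le r/2$, $0\le t'\le t\le t'+2r^2$ and $0\le j\le4$, then*
$$|\nabla^j\mathcal H\psi(t,x)|\le CA\,\omega(t',r)r^{-j},\qquad |\nabla^{j+1}u(t,x)|\le C\omega(t',r)r^{-j}.\tag{3.12}$$
*For $a=0$ and $t'=0$, the factor $\omega(t',r)$ may be replaced by $\vartheta$.*

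**PROOF.** Put $\pi_s(x)=P_x[\sigma>s]$, and for the moment let $r=r(x)$. Comparison with a half-space and the boundedness of $D$ give $\pi_s(x)\le Crs^{-1/2}e^{-cs}$. Interior estimates for the heat equation at scale $\min(r,\sqrt s)$ give $|\nabla\pi_s|\le Cs^{-1/2}e^{-cs}$. The first two assertions follow from
$$u(t,x)=f(t)+\int_0^\infty f'(t+s)\pi_s(x)\,ds.\tag{3.13}$$

The density of $\sigma$ satisfies
$$-\partial_s\pi_s(x)\le Crs^{-3/2}e^{-c(s+r^2/s)}.\tag{3.14}$$
For $s\le r^2$, this is an interior estimate for $1-\pi_s$, which is at most $Ce^{-cr^2/s}$ near $x$. For $s\ge r^2$ we use the bound
$$|\partial_sp_D(s,x,y)|\le Cs^{-1-d/2}e^{-c|x-y|^2/s}.$$
It holds for the Dirichlet heat kernel of any open set, with constants depending only on $d$ [17, Chapter 6]. It gives $\sup_x|\partial_s\pi_s(x)|\le C/s$. The Markov property then gives $|\partial_s\pi_s(x)|\le Cs^{-1}\pi_{s/2}(x)$, which proves (3.14).

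Now let $s=2^ir^2$. Put $\mathcal E_0=\{\sigma\le r^2\}$, and $\mathcal E_i=\{s/2<\sigma\le s\}$ for $i\ge1$. On the corresponding interval, the density of $\sigma$ is at most $C2^{-i/2}s^{-1}e^{-cs}$. Considering separately the cases $|T-t|+\delta\ge2s$ and $|T-t|+\delta<2s$, we find
$$s^{-1}\int_0^s\omega(t+w)^{5/4}dw\le C(1+s)^{5/8}\omega(t,r)^{5/4}.$$
Hölder's inequality with exponents $5/4$ and $5$, and Brownian scaling, therefore give
$$E_x[\omega(t+\sigma)|W_\sigma-x|^{3/4};\mathcal E_i]\le C2^{-2i/5}\omega(t,r)\,s^{3/8}=C2^{-i/40}\omega(t,r)\,r^{3/4}.$$

Sum over $i$, and return to $r=r(a)$. This proves the first bound in (3.12) for $j=0$, on the larger set $|x-a|\le3r/4$, $t'\le t\le t'+3r^2$. Interior estimates give the derivatives, and constant $\psi$ gives the second bound.

For the last assertion, note that $\omega(0,r(0))\le C/T$. If $T\le1$ and $a=0$, then (3.14) bounds $|\mathcal H\psi|$ on the larger set by $CA\int_0^{2T}\omega(t+s)e^{-c/s}ds\le CAT^2$. □

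**PROOF OF THEOREM 2.1.** (i) Define
$$w_{n,a}=\mathcal H[Z_n(\cdot)-Z_n(a)],\qquad F_n(a)=(u+w_{n,a})(t_n,Z_n(a)).$$
During stage $k$ we follow $F_n(a_k)$. We write $F_\nu=F_\nu(a_{J-1})$ for the final value. Since $\omega(t,r)\le1/r$ and $A_n(a_k,r_k)\le C\sqrt{\rho r_k}$, this process is bounded by $C$.

As $n\to\infty$, $F_n(0)\to u(0,0)$ almost surely. Indeed, by Harnack's inequality, the term $w_{n,0}$ is at most $C\delta^{-1/2}$ times the integral of $|Z_n-Z_n(0)|$ against harmonic measure from $0$. That integral tends to zero by the strong law and bounded convergence.

*Within a stage.* Write $a=a_k$, $r=r_k$, $M=Z_n(a)$ and $\Phi=u+w_{n,a}$. Then
$$\Delta F_n(a)=\{\Phi(t_{n-1},M+\Delta M)-\Phi(t_n,M)\}+\mathcal H[\Delta Z_n-\Delta Z_n(a)](t_{n-1},M+\Delta M).$$
The function $\Phi$ is caloric, and $|\nabla^j\Phi|\le C\omega_kr^{1-j}$ for $1\le j\le4$. By Taylor's formula, (3.5) and (3.6), the first term has conditional mean at most $C\omega_k(\kappa/r+\eta/r^2)\Delta t_n$ in modulus.

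The second term would have conditional mean zero if it were evaluated at $M$. By (3.12) and (3.6), its conditional mean is therefore at most $C\omega_k\kappa\Delta t_n/r$ in modulus. A stage lasts at most $2r^2$, so its total drift is at most $C\omega_k(\eta+\kappa r_k)$. For stage $0$ the bound is $C\rho\vartheta$.

*Between stages.* Let $n=n_k$ with $1\le k<J$, and suppress the argument $t_n$. Since $w_{n,a_{k-1}}=w_{n,a_k}+v_k\cdot\nabla u$,
$$F_n(a_k)-F_n(a_{k-1})=\{u(a_k+v_k)-u(a_k)-v_k\cdot\nabla u(a_k)\}+\{w_{n,a_k}(a_k+v_k)-w_{n,a_k}(a_k)\}.\tag{3.15}$$
The first order term in $u$ has cancelled, which is the purpose of the correction $w$. As $|v_k|\le A_n(a_k,r_k)$, (3.12) bounds (3.15) by $C\omega_k\Lambda_n(a_k,r_k)$.

*At the end.* If $x_\nu\notin K$, then $t_\nu=\hat\sigma$. By (3.9) and (3.10), $r_{J-1}\le2r(x_\nu)<2R\rho$. Lemma 3.5 then gives $|F_\nu-f(\hat\sigma)|\le C\rho\,\omega(t_\nu)$. If $\nu=N$, both $F_\nu$ and $f(\hat\sigma)$ vanish. The remaining case requires a bad index and has probability $O(\alpha)$.

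Off the event $\mathcal A=\{t_{n_1}<T+\delta\}$, all errors after stage $0$ vanish. Adding the errors with Lemma 3.4, we get
$$|Ef(\hat\sigma)-u(0,0)|\le C\{\alpha+\rho\vartheta+\rho E[\mathbf 1_{\mathcal A}\omega(t_\nu)]\}.$$

Estimate (3.14), applied to the interior of $K$, bounds the density of $\sigma_K$ by $Ce^{-c(s+1/s)}$. Since $u(0,0)=Eu(\sigma_K,W_{\sigma_K})$, Lemma 3.5 gives
$$|u(0,0)-Ef(\sigma_K)|\le C\rho\,E[\omega(\sigma_K);\sigma_K<T+\delta]\le C\rho\vartheta.$$
Also $P[|\sigma_K-T|\le\delta]\le C\delta\vartheta$. Choosing $f$ above and below the indicator of $[0,T]$, we obtain
$$|P[\hat\sigma\le T]-P[\sigma_K\le T]|\le C\{\alpha+\rho\vartheta+\rho E[\mathbf 1_{\mathcal A}\omega(t_\nu)]\}.\tag{3.16}$$
The same holds with $\hat\sigma<T$.

Let $d_\epsilon$ be the supremum in (i). If no index is bad, then $t_\nu=\min(\hat\sigma,t_N)$. For $s\in\{1,5/4\}$ the function $\omega^s$ has total variation at most $2\delta^{-s/2}$. Hence
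$$E\omega(t_\nu)^s\le E\omega(\min(\sigma_K,t_N))^s+C\delta^{-s/2}(d_\epsilon+\alpha)\le C/S+C\delta^{-s/2}(d_\epsilon+\alpha).\tag{3.17}$$
Since $\rho\le S\delta$ and $\alpha\le\delta$, the right side of (3.16) is at most $C\delta+C\ell\delta^{1/2}d_\epsilon$.

For large $C_0$, the probability that $\sigma_K\notin[\delta,C_0\ell]$ is $O(\delta)$. So monotonicity extends the bound to all $T$. Thus $d_\epsilon\le C\delta+C\ell\delta^{1/2}d_\epsilon$, and (i) follows because $\ell\delta^{1/2}\to0$.

(ii) For bounded $y$ use (i). For $y\ge1/\delta$ use (3.4) with $p'=6$ and the exponential tail of $L$. It remains to treat $\delta\le T=1/y\le c$, with $c$ small. Here $\rho\le3\delta$ and $\eta\le CT$.

On $\mathcal A$, either some index is bad, or the martingale $Z_n(0)$, stopped at $\nu$, reaches distance $r_0/8$ from $0$ before time $2T$. By Freedman's inequality,
$$P(\mathcal A)\le C\epsilon^{10}+Ce^{-c/T}\le CT^{10}.$$
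By (i) and (3.17), $E\omega(t_\nu)^{5/4}\le C$. Hölder's inequality gives $E[\mathbf 1_{\mathcal A}\omega(t_\nu)]\le CT^2$. So the right side of (3.16) is at most $C\delta T^2$. □

**PROOF OF COROLLARY 2.1.** For $p=\infty$, integrate Theorem 2.1(ii). For finite $p$, Theorem 2.1(i) and (3.4) bound the error by
$$C\int_0^\infty\min(\delta,y^{-p/2})\,dy\le C\delta^{1-2/p}.\qquad\square$$

**PROOF OF THEOREM 2.2.** In this proof, the subscripts $1$ and $2$ on a point denote its coordinates. We may take
$$g(s_1,s_2)=\big(s_1,\ s_2/2+\mathbf 1(Y\le s_2)-\mathbf 1(Y\le0)\big)-\xi.$$
Then $G(\theta)=\theta$ near $0$ and $H=V=I$, so (I)–(IV) hold as stated. Moreover $Z_n(x)=\bar\xi_n/\epsilon+\zeta_n(x)e_2$, where $\bar\xi_n$ is the sample mean and
$$\zeta_n(x)=-\frac1{\epsilon n}\sum_{i\le n}\{\mathbf 1(Y_i\le\epsilon x_2)-\mathbf 1(Y_i\le0)-\epsilon x_2/2\}.$$

Fix $S\ge2$ and a smooth $f$ such that $f'$ has compact support in $(0,S)$ and $f(S)=0$. We now take $D$ to be the unit disc and $K$ the closed disc of radius $\varrho=1-R\rho$. Thus $\hat\sigma=1/(\epsilon^2\tau_{\varrho\epsilon})$. Lemmas 3.2 and 3.3 are unaffected. Constants are again independent of $R$ unless marked, and $o(\cdot)$ refers to $\epsilon\to0$ with $R$ fixed.

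The function $u(t,x)=E_xf(t+\sigma)$ no longer depends on $\epsilon$. It is radial and has bounded derivatives up to the boundary. On the unit circle, $\nabla u(t,z)=\chi(t)z$ for a smooth $\chi$ that vanishes on $[S,\infty)$. Since $E_x|W_\sigma-x|^{3/4}\le Cr(x)^{3/4}$, (3.12) holds with $\omega$ replaced by $1$. Our aim is to show that
$$Ef\Big(\frac1{\epsilon^2\tau_\epsilon}\Big)-Ef(\sigma)=\frac{\epsilon\ell}{3\pi^2}E[\sigma\chi(\sigma)]+o(\epsilon\ell).\tag{3.18}$$

*Step 1: typical boundary points.* If $\mathbb F_n$ is a uniform empirical distribution function, then $(\mathbb F_n(s)-s)/(1-s)$ is a martingale in $s$. Doob's inequality in $s$ and then in $n$ gives $E\sup_{n\ge N}\operatorname{osc}_n(z,s)^2\le C\epsilon s$. With $\Omega=\sup_{n\ge N}\sup_{x,y\in\mathcal C}|\zeta_n(x)-\zeta_n(y)|$, it follows that
$$E\Omega^2\le C\epsilon,\qquad E\sup_{n\ge N}A_n(z,\rho)^2\le C\epsilon\rho.\tag{3.19}$$

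For $z$ on the unit circle, with $dy$ denoting arc length, put
$$B_n(z)=\int_{|y-z|\ge\rho}\frac{(\zeta_n(y)-\zeta_n(z))^2}{|y-z|^2}\,dy.$$
The numerator has mean $\frac12\epsilon t_n|y_2-z_2|(1+O(\epsilon))$, and $|y_2-z_2|=|z_1||y-z|+O(|y-z|^2)$. Hence
$$EB_n(z)=\epsilon\ell t_n|z_1|+O(\epsilon\log\ell).$$

We can write $B_n(z)=\|n^{-1}\sum_i\Upsilon_i\|^2$, where the $\Upsilon_i$ are centred i.i.d. elements of the corresponding weighted $L^2$ space. They satisfy $|\Upsilon_i(y)|\le C/\epsilon$ and
$$|E\Upsilon_1(y)\Upsilon_1(y')|\le C\epsilon^{-1}\min(|y-z|,|y'-z|).$$
Thus $E\langle\Upsilon_1,\Upsilon_2\rangle^2\le C\ell\epsilon^{-2}$ and $E\|\Upsilon_1\|^4\le C\ell\epsilon^{-3}/\rho$. Apply Doob's inequality separately to the diagonal and off-diagonal averages. This gives
$$E\sup_{n\ge N}|B_n(z)-EB_n(z)|^2\le C\ell\,(N^{-2}\epsilon^{-2}+N^{-3}\epsilon^{-3}/\rho)\le C\epsilon^2\ell.$$

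Call $z$ *typical* if, for every $n\ge N$,
$$A_n(z,\rho)\le\rho\ell^{-1/4},\qquad \big|B_n(z)-\epsilon\ell t_n|z_1|\big|\le\rho\ell^{-1/4}.$$
Since $\rho\asymp\epsilon\ell$, each $z$ is atypical with probability at most $C\ell^{-1/2}$.

*Step 2: the exit occurs near a typical point.* In this step, replace $\mathcal F_n$ by the smaller $\sigma$-field of events invariant under separate permutations of $\xi_1,\ldots,\xi_n$ and of $Y_1,\ldots,Y_n$. The field $Z_n$, the estimator and conditions (a)–(d) remain adapted. So the earlier conditional estimates persist, by the tower property.

Let $\Pi(x,z)=(1-|x|^2)/(2\pi|x-z|^2)$ be the Poisson kernel, and put
$$\psi_n(z)=P[z\text{ is atypical}\mid\mathcal F_n],\qquad h_n(x)=\int\psi_n(z)\Pi(x,z)\,dz,\qquad \Xi_k=h_{n_k}(a_k).$$
The Hewitt–Savage law gives $\Xi_0\le C\ell^{-1/2}$. We claim that, on $\{k<J\}$,
$$E[\Xi_{k+1}\mid\mathcal F_{n_k}]\le(1+C\sqrt{\rho/r_k})\,\Xi_k+C\sqrt\kappa.\tag{3.20}$$

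Write $a=a_k$, $r=r_k$ and $M=Z_n(a)$. By Harnack's inequality, moving from $a$ to $a+v_k$ multiplies $h_{n_k}$ by at most $1+C\sqrt{\rho/r}$. During the stage, Taylor's formula and Harnack's inequality give
$$E_nh_n(M+\Delta M)-h_n(M)\le C(\kappa r^{-2}+\eta r^{-3})h_n(a)\Delta t_n.$$
Since $h_n(a)$ is a nonnegative martingale, these terms contribute at most $C(\kappa+\eta/r)\Xi_k\le C\sqrt{\rho/r}\,\Xi_k$ in all.

It remains to bound $E_n(\Delta h_n)(M+\Delta M)$. By conditional independence, this vanishes if $\Delta M$ is replaced by $\Delta\bar\xi_n/\epsilon$. It is therefore at most
$$Cr^{-1}E_n\Big[|\Delta\zeta_n(a)|\int|\Delta\psi_n(z)|\,\Pi(a,z)\,dz\Big].$$
By (3.6), $E_n|\Delta\zeta_n(a)|^2\le C\kappa\Delta t_n$. The martingale $\psi_n(z)$ takes values in $[0,1]$, so its conditional expected quadratic variation is at most $1$. The Cauchy–Schwarz inequality bounds the sum over the stage by $C\sqrt\kappa$. This proves (3.20).

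By (3.20) and (3.11),
$$E\Big[\Xi_J\prod_{k<J}(1+C\sqrt{\rho/r_k})^{-1}\Big]\le\Xi_0+C\sqrt\kappa\,EJ\to0.$$
The sum $\sum_{k<J}\sqrt{\rho/r_k}$ has bounded mean, so $\Xi_J\to0$ in probability. As $\Xi_J\le1$, also $E\Xi_J\to0$.

Now $E\Xi_J$ is the expected harmonic measure of the atypical set, seen from $a_J$. The arc within distance $2r(a_J)$ of $a_J$ has harmonic measure at least $c$. With probability tending to one, this arc therefore contains a typical point $z$.

*Step 3: a second correction.* For a real function $\varphi$ on the circle, let
$$\mathcal D\varphi(x)=\int\varphi(y)\,y_2\,\partial_{x_2}\Pi(x,y)\,dy.$$
This function is harmonic, and $\mathcal D1=1$. Moreover,
$$|\partial_{x_2}\mathcal H(\varphi e_2)(t,x)-\chi(t)\mathcal D\varphi(x)|\le C\sup|\varphi|.\tag{3.21}$$
To see this, consider the caloric function $(t',x')\mapsto E_{x'}[\{\chi(t'+\sigma)-\chi(t)\}\varphi(W_\sigma)\,e_2\cdot W_\sigma]$. Since $E_{x'}\sigma\le r(x')$, it is $O(r(x)\sup|\varphi|)$ on a parabolic cylinder of size $r(x)/2$ at $(t,x)$. The interior gradient estimate gives (3.21).

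With $\varphi=\zeta_n-\zeta_n(a)$, define
$$\Psi_{n,a}=\tfrac12\mathcal D(\varphi^2),\qquad \widetilde F_n(a)=F_n(a)+\chi(t_n)\Psi_{n,a}(Z_n(a)).$$
We have $|\nabla_x^j\Pi(x,y)|\le C|x-y|^{-1-j}$. So, within distance $r/2$ of $a$, where $r=r(a)\ge R\rho/2$, (3.7) and (3.8) give
$$|\Psi_{n,a}|\le C\min(\rho,\sqrt\rho\,\Omega/r),\qquad |\nabla^j\Psi_{n,a}|\le C\rho r^{-j}\quad(j=1,2,3).\tag{3.22}$$

At a change of stage write $v_k=ve_2$, and take $a=a_k$. By (3.15) and (3.21), the jump of $F$ is
$$\chi(t_n)v\,\mathcal D\varphi(a_k)+O(|v|\Omega+\rho^{3/2}r_k^{-1/2}).$$
On the other hand, $\Psi_{n,a_{k-1}}=\Psi_{n,a_k}+v\mathcal D\varphi+v^2/2$. By (3.22), the jump of the added term has the opposite main term and an error of the same order. So $\widetilde F$ jumps by $O(\sqrt{\rho r_k}\,\Omega+\rho^{3/2}r_k^{-1/2})$. By (3.11), (3.19) and the Cauchy–Schwarz inequality, these jumps have expected total at most $C\sqrt{\rho\epsilon}+C\rho R^{-1/2}$.

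Within a stage we expand as in the proof of Theorem 2.1. Up to constants, the contributions to the drift per unit time are as follows.

- The function $u$ contributes $\kappa$, since its derivatives are bounded.
- The function $w$ contributes $\sqrt{\rho r}\,(\kappa r^{-2}+\eta r^{-3})+\kappa/r$.
- The function $\Psi$, with $\varphi$ held fixed, contributes $\rho(\kappa r^{-2}+\eta r^{-3})$.
- The change in $\chi$ contributes $\sqrt\rho\,\Omega/r$.
- The change $2\varphi\Delta\varphi+(\Delta\varphi)^2$ in $\varphi^2$ contributes $\sqrt\rho\,\kappa r^{-2}+\kappa/r$. Here we use (3.6), the bound $|\nabla^j\mathcal D\psi|\le Cr^{-1-j}\sup|\psi|$, and $E_n[\varphi\Delta\varphi]=0$.

Stage $k$ thus contributes at most $C(\kappa r_k+\kappa\sqrt\rho+\eta\sqrt{\rho/r_k}+\sqrt\rho\,\Omega r_k)$. By (3.11) and (3.19), the expected sum is $o(\rho)$. The initial value of $\widetilde F$ is again $u(0,0)$. Hence
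$$E\widetilde F_\nu=u(0,0)+O(\rho R^{-1/2})+o(\rho).\tag{3.23}$$

*Step 4: the final value.* Bad indices contribute $O(\epsilon^{10})$, and all terms vanish if $\nu=N$. In the remaining case $t_\nu=\hat\sigma$, and $a=a_{J-1}$ satisfies $r(a)\asymp r(a_J)\asymp R\rho$. By (3.12) and (3.22),
$$|\widetilde F_\nu-f(\hat\sigma)|\le C_R\,\rho.\tag{3.24}$$

Suppose that the typical point $z$ of Step 2 exists. Then
$$|\zeta_n(y)-\zeta_n(z)|\le o(\rho)(1+|y-z|/\rho)^{3/4}\qquad(n\ge N),\tag{3.25}$$
so $w_{\nu,a}(t_\nu,a_J)=o(\rho)$. Also $Z_n(x)=a_J+o(\rho)$ for $|x-a_J|\le\rho$ and $n\in\{\nu,\nu+1\}$. By the sphere criterion, $x_\nu$ and $x_{\nu+1}$ are both within $o(\rho)$ of $a_J$. One lies outside $K$ and the other in $K$, so $|a_J|=1-R\rho+o(\rho)$. Therefore
$$u(t_\nu,a_J)=f(\hat\sigma)-R\rho\chi(\hat\sigma)+o(\rho).$$

Next, at $x=a_J$,
$$y_2\,\partial_{x_2}\Pi(x,y)=-\frac{z_2^2\,\mathbf 1(|y-z|\ge\rho)}{\pi|y-z|^2}+O_R\Big(\frac{\rho}{|x-y|^3}+\frac1{|x-y|}\Big).$$
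Integrate this against $\varphi^2$. The first error term gives $o(\rho)$, by (3.25). The second gives $O_R(\sqrt\rho\,\Omega)=o_P(\rho)$, by (3.8). Replacing $\zeta_\nu(a)$ by $\zeta_\nu(z)$ changes the square root of the main integral by $o(\sqrt\rho)$. Thus
$$\Psi_{\nu,a}(a_J)=-\frac{z_2^2}{2\pi}B_\nu(z)+o_P(\rho)=-\frac{\epsilon\ell}{2\pi}\,\hat\sigma|z_1|z_2^2+o_P(\rho).$$

By (3.5), (3.6) and the martingale invariance principle, $Z_n(0)$, as a function of $t_n$, converges weakly to $W$. By (3.8) and (3.9), both $x_n$ and $Z_n(a_k)$ are within $C\sqrt\rho$ of $Z_n(0)$ for $n\ge\nu$. Hence $(t_\nu,a_J)$ converges weakly to $(\min(\sigma,S),W_{\min(\sigma,S)})$.

The point $W_\sigma$ is uniform on the circle and independent of $\sigma$. The average of $|z_1|z_2^2$ over the circle is $2/(3\pi)$. In view of (3.24), we obtain
$$E\widetilde F_\nu=Ef(\hat\sigma)-R\rho E\chi(\sigma)-\frac{\epsilon\ell}{3\pi^2}E[\sigma\chi(\sigma)]+o(\rho).$$
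We also have $u(0,0)=Eu(\sigma_K,W_{\sigma_K})=Ef(\sigma_K)-R\rho E\chi(\sigma)+o(\rho)$. With (3.23), this gives
$$Ef(\hat\sigma)-Ef(\sigma_K)=\frac{\epsilon\ell}{3\pi^2}E[\sigma\chi(\sigma)]+O(\rho R^{-1/2})+o(\rho).$$

Put $\epsilon'=\varrho\epsilon$, which ranges over all small positive numbers. Then $\hat\sigma=\varrho^2/(\epsilon'^2\tau_{\epsilon'})$, and $\sigma_K$ has the law of $\varrho^2\sigma$. The total variation of $f(\varrho^2\,\cdot)-f$ tends to zero. By Theorem 2.1(i), dropping both factors $\varrho^2$ therefore changes the left side by $o(\rho)$. Letting $\epsilon\to0$ and then $R\to\infty$ proves (3.18).

*Step 5: the mean.* By (3.13), $E[\sigma\chi(\sigma)]$ is the integral of $-f'$ against a fixed positive measure. Choose admissible functions $f_j$ with $0\le-f_j'(t)\uparrow t^{-2}$. By Theorem 2.1(ii), the distribution functions of $1/(\epsilon^2\tau_\epsilon)$ and $\sigma$ differ at $t$ by at most $C\epsilon\ell\min(1,t^2)$. Since $t^{-2}\min(1,t^2)$ is integrable, (3.18) extends to
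$$f(t)=1/t=\int_0^\infty e^{-k^2t/2}\,k\,dk.$$

For $f(t)=e^{-k^2t/2}$ we have $u(t,x)=f(t)I_0(k|x|)/I_0(k)$. Thus $\chi(t)=f(t)kI_1(k)/I_0(k)$ and $E[\sigma f(\sigma)]=I_1(k)/(kI_0(k)^2)$. For $f(t)=1/t$, Tonelli's theorem now gives
$$E[\sigma\chi(\sigma)]=\int_0^\infty\frac{kI_1(k)^2}{I_0(k)^3}\,dk=\frac12\int_0^\infty\frac{k}{I_0(k)}\,dk=\frac12E(1/\sigma)=\frac\mu2.$$
The second equality is an integration by parts, using $I_0'=I_1$ and $(kI_1)'=kI_0$. This proves the expansion of $E\tau_\epsilon$.

Finally, for large $j$ the coefficient in (3.18) for $f_j$ is positive. The left side of (3.18) is at most $d_\epsilon\int|f_j'|$. Hence $d_\epsilon\ge c\epsilon\ell$. □
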